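\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\WP}{\mathbb{WP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ol}{\overline}

\title{A Short Proof of the Jury Theorem with Abstention\\ under Polynomial Pivotality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condorcet's Jury Theorem can fail when voting is costly. Ghalme and Meir determined when it survives in a two-candidate model where a voter participates if her cost is at most her perceived pivotality $\min\{q,m^{-\alpha}n^{-\beta}\}$, with $m$ the expected margin and $n$ the expected number of votes. Suppose the equilibrium cost thresholds converge to a point $c^*\in(0,q)$ at which a positive fraction of the population votes. Then the candidate who leads in expectation among the active voters wins with limiting probability $1$, $\Phi((c^*)^{-1/\alpha})$ or $1/2$, according as $\alpha$ is above, equal to or below $2\beta$. Here $\Phi$ is the standard Normal distribution function.

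We give a short proof of this theorem. Earlier proofs estimate how fast the thresholds converge, using derivatives of the cost distributions. We instead count the same voters twice, at the equilibrium threshold and at its limit. The proof needs only continuity of the cost distribution functions, one variance bound, and the central limit theorem for a fixed i.i.d.\ sequence.
\end{abstract}

\section{Introduction}

Let $N$ voters choose between candidates $A$ and $B$ by majority, and let each of them independently favour $A$ with a fixed probability above one half. If they all vote, the expected lead of $A$ has order $N$ and the random fluctuations have order $\sqrt N$, so $A$ wins with probability tending to one. This is Condorcet's Jury Theorem.

Abstention changes the comparison. If $n$ votes are expected and the expected relative margin is $m$, then a close election has an expected lead of $mn$ against fluctuations of size $\sqrt n$. Its outcome therefore depends on the number $m\sqrt n$, which is itself determined in equilibrium by the voters' decisions to turn out. Our goal is to obtain the main result of Ghalme and Meir~\cite{GM24} by computing this number directly. We first recall where their model comes from and how the result has been proved.

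\paragraph{Costly voting:}
In the calculus of voting of Downs~\cite{Dow57} and of Riker and Ordeshook~\cite{RO68}, a voter turns out when her chance of deciding the election justifies the cost. That chance vanishes in a large electorate, so the theory predicts that hardly anyone with a positive net cost votes. Later work lets voters estimate their chance heuristically, for instance from a small sample~\cite{OR03}.

\paragraph{Perceived pivotality:}
Ghalme and Meir~\cite{GM24} describe the voters' estimate by a function $p(n,m)$. Their main result (Proposition~6 there) is a phase transition at $\alpha=2\beta$ for the polynomial model $p=\min\{q,m^{-\alpha}n^{-\beta}\}$. They first locate the possible limits $c^*$ of the equilibrium cost thresholds $c_N$ (their Theorem~1). Next they use two-sided bounds on derivatives to show that $|c_N-c^*|=\Theta(N^{-\beta/\alpha})$ (their Lemma~2). They then translate this rate back into bounds on the margin, bound the mean and variance of the vote count, and apply a Normal approximation with the random turnout replaced by its mean. The exact probability at $\alpha=2\beta$ comes from a closing remark that the bounds can be tightened.

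\paragraph{Rates of convergence:}
The later version~\cite{MG26} classifies equilibria of general pivotality models by the limit of $\sqrt N|c_N-c^*|$ (Theorem~10 there). It derives the phase transition from this classification together with the same rate estimate (Lemma~12 there), now under the explicit assumption that the two candidates' support functions have different slopes at $c^*$.\footnote{Our account of~\cite{MG26} follows the main text of its arXiv version, which outlines the proofs. The discussion after its Lemma~12, and its Table~1, interchange the cases $\alpha>2\beta$ and $\alpha<2\beta$. That lemma itself leads to the order stated in~\cite{GM24} and here.}

\paragraph{Contributions}
We prove the phase transition (Theorem~\ref{thm:jury}) without estimating $c_N-c^*$. The result covers all continuous support functions and all equilibria with a limit $c^*\in(0,q)$ at which turnout is positive, and it concerns the candidate who leads among the active voters. There are two steps.
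\begin{enumerate}
\item The election at threshold $c_N$ is the election at threshold $c^*$, corrected by the voters whose costs lie in between. The first part is a fixed symmetric random walk and supplies all the noise. The correction supplies the whole expected lead and has negligible variance.
\item The equilibrium equation can be rewritten as $m\sqrt n=c_N^{-1/\alpha}n^{1/2-\beta/\alpha}$. This displays the three regimes and the critical constant at once.
\end{enumerate}
The entire proof is in Section~\ref{sec:jury}. It uses no derivatives and no prior description of equilibrium limits, and it treats the actual vote count, with its random turnout. It also covers support functions that are tangent at $c^*$, where the rate estimate behind the earlier proofs can fail (Section~\ref{sec:example}). For completeness, Section~\ref{sec:limits} reproves the existence of the equilibria in question.

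The model, the statement of the theorem, and the idea of comparing the expected lead with its standard deviation are due to~\cite{GM24}. The equilibrium equation solved for $m$ also appears there, as Eq.~(6) inside the proof of the rate estimate. Comparing one sample at two nearby thresholds is a standard device in the study of sample quantiles; see Ghosh~\cite{Gho71}. What we add is the observation that these ingredients suffice.

\section{Model}

We use the model of~\cite{GM24}. Voter $i$ has a cost of voting $\gamma_i\in[0,1]$ and a preferred candidate $T_i\in\{A,B\}$. The pairs $(\gamma_i,T_i)$, $i=1,2,\dots$, are i.i.d. Under a \emph{threshold} $c\in[0,1]$, voter $i$ votes for $T_i$ if $\gamma_i\le c$ and abstains otherwise.

\paragraph{Support functions}
The \emph{support function} of candidate $T$ is $s_T(c):=\Pr(\gamma_i\le c,\ T_i=T)$. As in~\cite{GM24}, both support functions are assumed continuous on $[0,1]$. They may be positive at $0$. Put $s:=s_A+s_B$. Among $N$ voters, the expected number of votes and the expected margin are
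\[
n(c):=Ns(c),\qquad m(c):=\frac{|s_A(c)-s_B(c)|}{s(c)}.
\]
We only use $m(c)$ where $s(c)>0$.

\paragraph{Perceived pivotality}
A \emph{perceived pivotality model} (PPM) is a continuous function $p(n,m)$ with values in $[0,1]$, non-increasing in each argument. It is the value that every voter attaches to her ballot, so she wishes to vote when her cost is at most $p$.

\subsection{Issues and Elections}

An \emph{issue} $I=(s_A,s_B,p)$ and a population size $N$ form an \emph{election}. A threshold $c$ is an equilibrium of this election if it reproduces itself:
\begin{equation}\label{eq:eq}
c=p(n(c),m(c)).
\end{equation}

\begin{definition}[Issue equilibrium]
An \emph{equilibrium} of $I$ is a convergent sequence $\ol c=(c_N)_N$, defined for all large $N$, where $c_N$ solves~\eqref{eq:eq} for population size $N$. Write $c^*$ for its limit. The equilibrium is \emph{non-trivial} if $c^*>0$. It is a \emph{right} (\emph{left}) equilibrium if all its terms lie above (below) $c^*$.
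\end{definition}

For any sequence of thresholds we abbreviate $n_N:=Ns(c_N)$ and $m_N:=m(c_N)$. We call $A$ the \emph{leader} if $s_A(c_N)\ge s_B(c_N)$ for all large $N$, and similarly for $B$. Our results are symmetric in the two candidates.

\paragraph{Winning probabilities}
Let the ballot $X_i(c)$ be $1$, $-1$ or $0$ according as voter $i$ votes for $A$, votes for $B$ or abstains under threshold $c$. The lead of $A$ is $D_N(c):=\sum_{i=1}^N X_i(c)$. For a sequence of thresholds $\ol c$, set
\[
\WP_A(I,\ol c):=\lim_{N\to\infty}\Pr(D_N(c_N)>0),\qquad
\WP_B(I,\ol c):=\lim_{N\to\infty}\Pr(D_N(c_N)<0).
\]
Whenever we give the value of such a limit, its existence is part of the claim.

\section{Tie-Sensitive Pivotality Models}

\begin{definition}[\cite{GM24}]
A PPM is \emph{weakly vanishing} if $p(n,m)\to0$ as $n\to\infty$ for each fixed $m>0$. It is \emph{$q$-tie-sensitive} if $p(n,0)\ge q$ for every $n$.
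\end{definition}

The main theorem concerns the following family, which has both properties.

\begin{example}[Polynomial PPM]
For $q,\alpha,\beta>0$, let $p(n,m)=\min\{q,\ m^{-\alpha}n^{-\beta}\}$, with $p=q$ when $mn=0$.
\end{example}

One takes $q\le1$ to keep the values in $[0,1]$, although Section~\ref{sec:jury} does not use this.

\section{Locating Equilibrium Limits}\label{sec:limits}

\begin{definition}[Pivot point]
A \emph{pivot point} is a threshold $c\in(0,1]$ with $s_A(c)=s_B(c)>0$.
\end{definition}

The next result is Theorem~1 of~\cite{GM24}, with the left equilibria of~\cite[Theorem~8]{MG26}.\footnote{In~\cite{GM24}, separation of the support functions to the right is built into the definition of a pivot point, and $c=1$ is excluded. We allow $c=1$ because full turnout is an equilibrium when $s_A(1)=s_B(1)$ and $q=1$.} We keep their intermediate value argument and apply it to the solution nearest to $c^*$. The proof of the main theorem does not depend on this result.

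\begin{theorem}\label{thm:limits}
Let the PPM of $I$ be weakly vanishing and $q$-tie-sensitive.
\begin{enumerate}
\item If $c^*<q$ is a pivot point and $s_A\ne s_B$ at points arbitrarily close to $c^*$ on its right (left), then $c^*$ is the limit of a right (left) equilibrium.
\item If a non-trivial equilibrium has limit $c^*$ and $s(c^*)>0$, then $c^*$ is a pivot point.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f_N(c):=p(Ns(c),m(c))-c$ is continuous where $s>0$. At any fixed $x>0$ with $s_A(x)\neq s_B(x)$ we have $f_N(x)\to-x<0$.

For the first claim, $f_N(c^*)\ge q-c^*>0\ge f_N(1)$, so $f_N$ has a smallest zero $c_N$ in $(c^*,1]$. For each $x>c^*$ as above, $c_N<x$ once $N$ is large. Hence $c_N\to c^*$. Likewise, for each such $x<c^*$ and all large $N$, the function $f_N$ has a zero in $(x,c^*)$. Its largest zero below $c^*$ therefore tends to $c^*$.

For the second claim, $n_N\to\infty$. If $m(c^*)>0$, then for large $N$ we have $c_N\le p(n_N,m(c^*)/2)\to0$, contrary to $c^*>0$.
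\end{proof}

\paragraph{Finitely many intersections}
Suppose that $s_A$ and $s_B$ agree at only finitely many points, as is assumed for the jury theorems of~\cite{GM24}. Then $s(c)>0$ for every $c>0$, since otherwise both functions would vanish on $[0,c]$. Also, $s_A-s_B$ has a constant non-zero sign on a short interval on each side of any point. So the conditions on the support functions in Theorem~\ref{thm:limits} hold automatically, and every right or left equilibrium has a leader.

\section{Jury Theorems at Pivot Points}\label{sec:jury}

We write $\Rightarrow$ for convergence in distribution and $\Phi$ for the distribution function of $\calN(0,1)$, with $\Phi(\infty)=1$. Besides Chebyshev's inequality, we use two textbook facts~\cite[Chapter~2]{vdV98}. The \emph{central limit theorem} says that $(\xi_1+\dots+\xi_N)/\sqrt{N\sigma^2}\Rightarrow\calN(0,1)$ for i.i.d.\ variables $\xi_i$ with mean $0$ and variance $\sigma^2\in(0,\infty)$. \emph{Slutsky's lemma} says that $a_NY_N+b_N\Rightarrow aY+b$ if $Y_N\Rightarrow Y$ and $a_N,b_N$ converge in probability to constants $a,b$.

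We first find the winning probabilities near a pivot point. The thresholds need not be equilibria.

\begin{lemma}\label{lem:tie}
Let $\ol c$ be a sequence of thresholds with leader $A$ that converges to a pivot point $c^*$. If $z_N:=m_N\sqrt{n_N}$ tends to $z\in[0,\infty]$, then $\WP_A(I,\ol c)=\Phi(z)$ and $\WP_B(I,\ol c)=1-\Phi(z)$.
\end{lemma}

\begin{proof}
Count the same voters at both thresholds:
\[
D_N(c_N)=D_N(c^*)+R_N,\qquad R_N:=\sum_{i=1}^N\bigl(X_i(c_N)-X_i(c^*)\bigr).
\]
The ballots $X_i(c^*)$ are i.i.d.\ with mean $0$ and variance $s(c^*)>0$, and $n_N/N\to s(c^*)$. Hence $D_N(c^*)/\sqrt{n_N}\Rightarrow\calN(0,1)$.

The terms of $R_N$ are independent. The $i$th term is $\pm1$ if $\gamma_i$ lies between the two thresholds, which has probability $|s(c_N)-s(c^*)|$, and it is $0$ otherwise. Also $\E R_N=\E D_N(c_N)=m_Nn_N$. Thus
\[
\E\frac{R_N}{\sqrt{n_N}}=z_N,\qquad
\Var\frac{R_N}{\sqrt{n_N}}\le\frac{|s(c_N)-s(c^*)|}{s(c_N)}\longrightarrow0 .
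\]
By Chebyshev's inequality and Slutsky's lemma,
\[
Y_N:=\frac{D_N(c_N)}{\sqrt{n_N}}-z_N\ \Rightarrow\ \calN(0,1).
\]
The sign of $Y_N+z_N$ decides the election. If $z<\infty$, then $Y_N+z_N\Rightarrow\calN(z,1)$, which is positive with probability $\Phi(z)$ and negative with probability $1-\Phi(z)$. If $z=\infty$, then $\liminf_N\Pr(Y_N+z_N>0)\ge\lim_N\Pr(Y_N>-t)=\Phi(t)$ for every real $t$, so $A$ wins with probability tending to $1$.
\end{proof}

\subsection{The win probability in equilibrium}

\begin{theorem}[Characterization of jury equilibria]\label{thm:jury}
Suppose that $I$ has a Polynomial PPM with parameters $q,\alpha,\beta>0$. Let $\ol c$ be an equilibrium with leader $A$ whose limit satisfies $0<c^*<q$ and $s(c^*)>0$. Then
\[
\WP_A(I,\ol c)=1-\WP_B(I,\ol c)=
\begin{cases}
1&\text{if }\alpha>2\beta,\\[2pt]
\Phi\bigl((c^*)^{-1/\alpha}\bigr)&\text{if }\alpha=2\beta,\\[2pt]
1/2&\text{if }\alpha<2\beta.
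\end{cases}
\]
\end{theorem}

This contains Proposition~6 of~\cite{GM24}, where $s(c^*)>0$ holds because the support functions intersect finitely often. The ``popular candidate'' of that proposition is our leader: its proof gives this candidate the share $(1+m_N)/2$ of the active voters. We do not need the smoothness assumed there, nor that $\ol c$ approaches its limit from one side.

\begin{proof}
Since $s(c^*)>0$, we have $n_N\to\infty$. For large $N$ we have $0<c_N<q$, so~\eqref{eq:eq} reads $c_N=m_N^{-\alpha}n_N^{-\beta}$. Hence $m_N=c_N^{-1/\alpha}n_N^{-\beta/\alpha}\to0$, and by continuity $c^*$ is a pivot point. Moreover,
\begin{equation}\label{eq:z}
m_N\sqrt{n_N}=c_N^{-1/\alpha}\,n_N^{\frac12-\frac\beta\alpha}.
\end{equation}
The right side tends to $\infty$, $(c^*)^{-1/\alpha}$ or $0$ in the three respective cases. Apply Lemma~\ref{lem:tie}.
\end{proof}

Eq.~\eqref{eq:z} also explains why the critical probability depends on the support functions only through $c^*$. When $\alpha=2\beta$, the perceived pivotality is a function of $m\sqrt n$ alone, and this is the same number that governs the true winning probability.

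\subsection{Other pivotality models}

Lemma~\ref{lem:tie} does not involve the PPM. When the slopes at the pivot point differ, it also gives the classification by rates of~\cite[Theorem~10]{MG26}.

\begin{corollary}\label{cor:rate}
For any PPM, let $\ol c$ be an equilibrium with leader $A$ whose limit $c^*$ is a pivot point. Suppose that $s_A-s_B$ has a derivative $d\ne0$ at $c^*$ and that $\sqrt N|c_N-c^*|\to r\in[0,\infty]$. Then $\WP_A(I,\ol c)=\Phi\bigl(|d|\,r/\sqrt{s(c^*)}\bigr)$.
\end{corollary}

\begin{proof}
Here $m_N\sqrt{n_N}=(|d|+o(1))\sqrt N\,|c_N-c^*|/\sqrt{s(c_N)}$. Apply Lemma~\ref{lem:tie}.
\end{proof}

\section{An Example with Tangent Support Functions}\label{sec:example}

The following issue has smooth support functions with a single intersection, so it meets the stated assumptions of~\cite{GM24}. Their rate estimate nevertheless fails for it.

\begin{example}
Let $s_A(c)=0.4+0.2(2c-1)^3$ and $s_B(c)=0.4$, and take the Polynomial PPM with $q=1$, $\alpha=1$ and $\beta=\frac12$.
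\end{example}

The only pivot point is $c^*=\frac12$. By Theorem~\ref{thm:limits} it is the limit of a right equilibrium, with leader $A$, and of a left equilibrium, with leader $B$. By Theorem~\ref{thm:jury} the leader wins with limiting probability $\Phi(2)\approx0.977$ in both. Since $60\%$ of the whole population prefers $A$, the left equilibrium shows that popularity in the theorem has to be measured among the active voters.

In either equilibrium, Eq.~\eqref{eq:z} becomes
\[
\frac{1.6\,|c_N-c^*|^3\sqrt N}{\sqrt{s(c_N)}}=\frac1{c_N}.
\]
So $|c_N-c^*|=\Theta(N^{-1/6})$, whereas Lemma~2 of~\cite{GM24}, whose proof uses a non-zero slope of the margin at $c^*$, would give $\Theta(N^{-1/2})$. Furthermore $\sqrt N|c_N-c^*|\to\infty$ although the limiting winning probability is below $1$. Thus slow convergence does not imply a jury theorem once the assumption $d\neq0$ of Corollary~\ref{cor:rate} is dropped.

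\section{Conclusion}

Near a pivot point, the lead in the election is a symmetric random walk plus an almost deterministic shift. Measured in standard deviations the shift is asymptotically $m\sqrt n$, and under a Polynomial PPM the equilibrium equation gives this number exactly. These two facts make up the phase transition of Ghalme and Meir. The speed at which the thresholds converge depends on the local shape of the support functions, but it is not needed to find the limiting winning probability.

\end{document}
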